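# Tight bounds on the number of augmentations for an aggregate production model with inventory and backordering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Erenguc and Tufekci solved a $T$ period aggregate production model with at most $6T-2$ augmentations on a specially built network. They left open whether the classical minimum cost flow algorithms are polynomial on the standard network of the model. We determine the worst case for two of these algorithms. If ties between shortest paths are broken by a fixed ranking, flow augmentation needs $O(T^3)$ augmentations in whatever order the demands are served. This bound is attained: serving the largest unmet demand first takes $\Omega(T^3)$ augmentations on instances with four demand periods and unique shortest paths. The worst case is $\Theta(T^2)$ for the Busacker–Gowen rule with ranked ties, and for the out-of-kilter algorithm that keeps each selected arc until it is in kilter. We also show that, when all demands are scaled in proportion, the optimal cost has $\Theta(T^3)$ breakpoints in the worst case.

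**Keywords:** Aggregate scheduling, flow augmentation, out-of-kilter algorithm, lower bounds

## Introduction

Aggregate planning with regular time and overtime has been treated as a flow problem since the work of Bowman [5]. Posner and Szwarc [14] added backordering. Erenguc and Tufekci [9] added time varying costs and bounds on inventory and backorders. They transformed the model into a special network on which a greedy procedure ends after at most $6T-2$ augmentations. They also pointed out that no polynomial bound was known for the network simplex, out-of-kilter or flow augmentation algorithms on the standard network of the model. On general networks the classical versions of all three can take exponentially many steps, as Zadeh [18] showed.

Later work has concentrated on fast special purpose methods. Tseng and Luo [16] and Sedeño-Noda et al. [15] gave $O(T\log T)$ algorithms for closely related problems. The work nearest to ours is that of Ahuja and Hochbaum [1]. They apply flow augmentation to the standard lot-sizing network, serve the periods in chronological order, and also obtain $O(T\log T)$ time. A linear bound on augmentations is known for two-terminal series-parallel networks [4]. It does not apply here, because joining the periods to a common sink destroys the series-parallel structure. For the network simplex method, Orlin [13] gave a pivot rule that is polynomial on all networks, and we do not discuss that method further.

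This paper asks how far the linear bounds of [1] and [9] extend to the other two algorithms as they are usually stated, with no prescribed order of service. Table 1 gives the answer. Our main construction shows that the linear bound can fail by a factor of order $T^2$ under a natural rule, and a matching upper bound shows that no rule is worse.

**Table 1.** Worst case number of augmentations on the standard network

| Algorithm | Selection rule | Bound |
|---|---|---|
| Flow augmentation | earliest period (essentially [1]) | at most $6T-3$ |
| Flow augmentation | nearest period [6] | $\Theta(T^2)$ † |
| Flow augmentation | largest unmet demand | $\Theta(T^3)$ † |
| Flow augmentation | arbitrary | $O(T^3)$ † |
| Out-of-kilter, any start | keep an arc until it is in kilter [11] | $\Theta(T^2)$ |
| Out-of-kilter, zero start | largest kilter number after each augmentation | $\Theta(T^3)$ † |

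† The upper bound assumes that ties are broken by a fixed ranking. With arbitrary tie breaking there is no bound in terms of $T$.

The cubic behavior also appears independently of any algorithm, in the number of linear pieces of the curve of optimal cost against volume.

We use three earlier ideas. The decomposition of a plan into intervals with at most one partly used source goes back to Florian and Klein [10] and Love [12]. The monotonicity of optimal production in demand is due to Veinott [17]. Our upper bound for the out-of-kilter algorithm is a short consequence of Duffin's confluence property [7]. To our knowledge the lower bound constructions and the upper bounds of Theorems 1, 2 and 6 are new.

## Problem statement

We use the notation of [9]. For $t=1,\dots,T$:

- $d_t\ge0$ is the demand;
- $r_t,o_t$ are regular time and overtime production, with capacities $R_t,O_t$ and unit costs $0<a_t<w_t$;
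- $I_t,B_t$ are the ending inventory and backorders, with bounds $S_t,\beta_t$ and unit costs $h_t,b_t>0$.

With $I_0=B_0=I_T=B_T=0$, the problem is

$$
\begin{aligned}
\text{(P1)}\quad\text{Minimize}\quad&\sum_{t=1}^T(a_tr_t+w_to_t+h_tI_t+b_tB_t),\\
\text{subject to}\quad&r_t+o_t+(I_{t-1}-B_{t-1})-(I_t-B_t)=d_t,\\
&0\le r_t\le R_t,\quad0\le o_t\le O_t,\quad0\le I_t\le S_t,\quad0\le B_t\le\beta_t .
\end{aligned}
$$

We assume throughout that (P1) is feasible.

The *standard network* $G$ has a supply node $0$ and nodes $1,\dots,T$, drawn from left to right. Two *production arcs* lead from $0$ to each period. For $t<T$, *link* $t$ consists of the inventory arc $(t,t+1)$ and the backorder arc $(t+1,t)$. Its *level* is $N_t=I_t-B_t$, and $N_0=N_T=0$.

A *plan* is a flow that respects the bounds and delivers some amount $q_t$, $0\le q_t\le d_t$, to each period. It is *optimal* if no plan with the same deliveries is cheaper.

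### The flow augmentation algorithm

> Start from the zero plan.
> **while** $q\ne d$ **do**
> &emsp;Select a period $t$ with $q_t<d_t$.
> &emsp;Find a shortest simple path from $0$ to $t$ in the residual network.
> &emsp;Send along it the smaller of its residual capacity and $d_t-q_t$.
> **endwhile**

We use the following standard fact [2, Section 9.7]. If a plan is optimal and any feasible amount is sent along a shortest path, then the new plan is optimal and no distance from node $0$ decreases.

An optimal plan has $I_tB_t=0$, since $h_t+b_t>0$. Each path consists of one production arc followed by links crossed in one direction, so **production is never reduced**. Crossing link $t$ to the right costs $-b_t$, with residual capacity $-N_t$, if $N_t<0$. Otherwise it costs $h_t$, with residual capacity $S_t-N_t$. Crossing to the left is symmetric. A shortest path is therefore determined by its production arc and its destination.

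The *largest demand rule* selects a period that maximizes $d_t-q_t$. The *nearest period rule* selects, among the periods with unmet demand, one closest to node $0$. The latter is the algorithm of Busacker and Gowen [6], applied after each period $t$ is joined to a sink by a *demand arc* of capacity $d_t$ and cost zero.

We say that *ties are ranked* if the production arcs are given ranks $1,\dots,2T$ in advance and, among the shortest paths to the selected period, the one of least rank is used. For the nearest period rule we also require that ties between periods are broken by a fixed ranking of the periods.

## An $O(T^3)$ bound for every selection rule

Ranked ties amount to a perturbation. Add $\varepsilon\rho$ to the cost of the production arc of rank $\rho$. For the nearest period rule, also add $2T\varepsilon\rho$ to the demand arc of rank $\rho$. There are finitely many simple paths and cycles, so for small $\varepsilon>0$ the run of the algorithm is a valid run for the perturbed costs, and the following holds.

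**(N)** No cycle formed by two production arcs and the links between them has cost zero. For the nearest period rule, the same is true of two demand arcs.

Call an arc *partial* if its flow lies strictly between its bounds. A link is *free* if one of its arcs is partial, and *tight* otherwise. In an optimal plan a tight link has level $-\beta_t$, $0$ or $S_t$. The tight links cut the horizon into intervals, which we call *blocks*. A block is *closed* if none of its production arcs is partial. We write $q(C)=\sum_{t\in C}q_t$.

**Lemma 1.** *Under (N), a block of an optimal plan has at most one partial production arc. In a run of the nearest period rule it also has at most one partial demand arc.*

**Proof.** Two such arcs and the free links between them give a cycle of partial arcs. Flow can be sent around it in either direction, and by (N) one direction lowers the cost. For production arcs this contradicts optimality. For demand arcs it contradicts the fact that the Busacker–Gowen algorithm maintains a cheapest flow of the current total value. □

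**Lemma 2.** *Consider an ordered family of optimal plans along which the flow on no production arc decreases. The pairs $(C,q(C))$, where $C$ is a closed block of one of these plans, take at most*

$$L(T)=3T(T+1)(T+2)+\tfrac92T(T+1)$$

*distinct values.*

**Proof.** If $C=\{s+1,\dots,t\}$ is closed, conservation of flow gives

$$q(C)=N_s-N_t+(\text{total capacity of the saturated production arcs of }C).$$

Each of $N_s$ and $N_t$ has at most three possible values. The set of saturated production arcs only grows, so the last term has at most $2|C|+1$ values. Summing over all intervals gives $9\sum_{k=1}^T(T-k+1)(2k+1)=L(T)$. □

**Theorem 1.** *If ties are ranked, flow augmentation ends after at most $L(T)+3T=O(T^3)$ augmentations, however the periods are selected.*

**Proof.** At most $3T$ augmentations saturate a production arc or complete a demand. Consider any other augmentation, with production in period $i$ and destination $j$. It makes a link of its path tight. Hence the block $C$ that contains $j$ after the augmentation does not contain $i$.

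Now look at the optimal plan reached when half of the amount has been sent. All arcs of the path are partial in this plan. The links inside $C$ that are off the path are free, since the augmentation does not change them. Thus $C$ and $i$ lie in a single block, and that block has a partial production arc at $i$. By Lemma 1, no production arc of $C$ is partial. So $C$ is closed after the augmentation.

Assign to the augmentation the pair $(C,q(C))$ that it produces. If two augmentations have the same $C$, the later one has a larger $q(C)$, because it delivers a positive amount to $C$. The pairs are therefore distinct, and Lemma 2 applies. □

A shortest path is found by one scan in each direction, so the algorithm is strongly polynomial apart from the work of the selection rule.

**Theorem 2.** *If ties are ranked, the nearest period rule needs fewer than $12T^2$ augmentations.*

**Proof.** Call an augmentation *special* if it saturates a production or demand arc, or uses one for the first time. There are at most $6T$ special augmentations, and the first augmentation is one of them. Consider a run of consecutive augmentations that are not special. Every production or demand arc used in the run is partial throughout the run.

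Suppose that link $s$ is crossed in both directions during the run. Then one path goes from $i$ to $j$ with $i\le s<j$, and another from $i'$ to $j'$ with $j'\le s<i'$. If $i\le j'$, then halfway through the former augmentation the partial demand arcs at $j'$ and $j$ belong to one block. If $j'<i$, then halfway through the latter the partial production arcs at $i$ and $i'$ belong to one block. Both cases contradict Lemma 1.

Each level thus moves in one direction during the run, so each link becomes tight at most twice. Every augmentation in the run makes a link tight. The run has length at most $2(T-1)$, and the total is at most $6T(2T-1)$. □

**Remark 1.** Suppose the earliest period with unmet demand is always selected, as in [1]. Then $N_t$ can only fall from zero while periods up to $t$ are served, and can only rise afterwards. Each link becomes tight at most three times. This gives at most $3T+3(T-1)=6T-3$ augmentations, with any tie breaking.

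**Remark 2.** Theorems 1 and 2 need some condition on ties. We adapt a familiar maximum flow example [8]. Let $T=3$, $h_t=b_t=1$, $a=(3,1,3)$, $R=(U,1,U)$ and $d=(U,0,U)$, with no overtime capacity and large bounds. First serve period 1 with the unit from period 2. Then the path $0,1,2,3$ has cost 3 and capacity one, and it is a shortest path. After it is used, the same is true of $0,3,2,1$. Alternating the two gives $2U$ augmentations in all. This run obeys both the nearest period rule and the largest demand rule.

## Instances that attain the bounds

All of our constructions use the following conventions. Put $H=2T$ and $K=4TH$.

- The bounds $S_t,\beta_t$ exceed the total demand by one, so they never limit an augmentation.
- Each link has $h_t=b_t\le2H$. A link of cost one is *light* and the others are *heavy*. The light links contribute less than $T$ in absolute value to any path, so they cannot reverse a difference of $H$ between two paths.
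- Each production arc has a *class* $c$, a positive integer, and costs $cK$. Some arcs carry an additional *surcharge* $H$.
- Unspecified demands are zero. Unspecified overtime arcs have capacity zero and a class above all others.

The horizons will be multiples of 5 or 9. Other horizons are handled by appending periods with no demand or capacity.

**Lemma 3.** *In such an instance every shortest path starts with an arc of the lowest class that has spare capacity.*

**Proof.** Every period can be reached from every unsaturated production arc. A path of class $c$ costs between $cK-2H(T-1)$ and $cK+H+2H(T-1)$. These ranges are disjoint for different classes. □

**Theorem 3.** *For $T=5n$ there is an instance on which the nearest period rule makes $2n^2$ augmentations. Every shortest path used is unique, and each period is served completely before the next is selected.*

**Proof.** The first $n$ and the last $n$ periods have demand $n$ each. The middle periods $2n+1,\dots,3n$ have regular arcs of capacity one and class 1. For $j=1,\dots,n$, periods $n+j$ and $3n+j$ have regular arcs of capacity $n$ and of classes $2j$ and $2j+1$, respectively. The other production arcs have capacity zero. Link $n$ costs $H$. Links $1,\dots,n-1$ and $4n,\dots,5n-1$ cost $2H$, and the rest are light.

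Heavy links are only crossed away from the middle. They contribute $(2j-1)H$ to a path ending at $n+1-j$, and $2jH$ to a path ending at $4n+j$. The periods are therefore served in the order $n,\,4n+1,\,n-1,\,4n+2,\dots$. By Lemma 3, the $c$-th of them receives exactly the production of class $c$.

Period $n$ receives the middle units one at a time, nearest first. From then on, with $z=N_{3n}$,

$$N_{3n-j}=z-j,\qquad j=0,\dots,n,$$

and initially $z=0$. Each later period is supplied from the opposite side of the middle, so $z$ goes from $0$ to $n$ and back repeatedly. If $0\le z<n$, one of these links has level $-1$, and a rightward augmentation carries one unit. If $0<z\le n$, one of them has level $1$, and a leftward augmentation carries one unit. Hence the number of augmentations equals the total demand $2n^2$. □

In this instance every sweep across the middle uses up a production arc, so there are only $O(T)$ sweeps. To obtain $\Omega(T^2)$ sweeps we place a *ladder* of heavy links on each side. A ladder splits the output of one production arc into $n$ lots of increasing cost. It can then be reset by serving a demand at its outer end.

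### The two ladders

Let $T=9n$ and $W=4n^2$, and write $t^*=T+1-t$ for the mirror image of period $t$. The horizon is divided as follows.

| outer | left ladder | inner | middle | inner | right ladder | outer |
|---|---|---|---|---|---|---|
| $1..n$ | $n+1..3n$ | $3n+1..4n$ | $4n+1..5n$ | $5n+1..6n$ | $6n+1..8n$ | $8n+1..9n$ |

Demand occurs only in the periods

$$t_1=n,\qquad t_2=4n,\qquad t_3=t_2^*=5n+1,\qquad t_4=t_1^*=8n+1.$$

Links $n,n+2,\dots,3n$ and their mirror images $6n,6n+2,\dots,8n$ cost $H$. All other links are light.

The regular arcs of the ladder and middle periods are called *fillers*. Each middle filler has capacity one. In each ladder, read from the inner end, the capacities are $3n,n,3n,n,\dots$, with sum $W$.

Put $X=N_{3n}$, $Y=-N_{6n}$ and $z=N_{5n}$. Thus $X$ and $Y$ are the inward flows at the inner ends of the ladders. Define

$$\varphi(X)=H\bigl(2\lfloor X/(4n)\rfloor+1-n\bigr).$$

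**Lemma 4.** *Consider an integral optimal plan. In (b)–(d), assume that all fillers are saturated and that no overtime is used in their periods.*

(a) *If $X\ge0$, links $1,\dots,n-1$ and $3n+1,\dots,4n-1$ do not limit a rightward augmentation.*

(b) *If $0\le X\le W$, the heavy links of the left ladder cost $\varphi(X)$ in total when crossed inward, and $-\varphi(X-1)$ when crossed outward.*

(c) *If $X=4nk$ with $0\le k<n$, the inward route through the left ladder has residual capacity $3n$.*

(d) *The rightward route from $t_2$ to $t_3$ has residual capacity one if $0\le z<n$. The leftward route has residual capacity one if $0<z\le n$.*

*The mirror images of (a)–(c) hold with $Y$ in place of $X$.*

**Proof.** The level of each link in (a) is a sum of production quantities, plus $X$ for the inner links. It is therefore nonnegative.

For $j=0,\dots,2n$, conservation of flow gives $N_{3n-j}=X-\sigma_j$, where $\sigma_{2k}=4nk$ and $\sigma_{2k+1}=4nk+3n$. The $n+1$ heavy links are those with even $j$. For $-1\le X\le W$, exactly $\lfloor X/(4n)\rfloor+1$ of them have nonnegative level. These cost $H$ inward and the others cost $-H$, for a total of $\varphi(X)$. Moving a unit outward undoes an inward move made at $X-1$. This proves (b). If $X=4nk$, the negative level closest to zero is $-3n$, which proves (c).

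Finally, $N_{5n-j}=z-j$ for $j=0,\dots,n$, which proves (d). □

**Theorem 4.** *For $T=9n$ there is an instance with four demand periods and integer data of magnitude $O(T^3)$ on which the largest demand rule makes more than $2n^3$ augmentations. Every shortest path used is unique.*

**Proof.** We complete the construction. The run will consist of $n$ *epochs* of seven steps each. For $i=1,\dots,n$, the arcs in row $k$ of Table 2 have class $7i+k$.

**Table 2.** Production arcs of epoch $i$

| Step $k$ | Arc | Capacity | Period it will serve |
|---|---|---|---|
| 1 | regular, period $3n+i$ | $5W$ | $t_2$ |
| 2 | regular, period $(3n+i)^*$ | $5W$ | $t_3$ |
| 3 | overtime, period $3n+i$ | $W$ | $t_1$ |
| 4 | regular, period $i$ | $5W$ | $t_1$ |
| 5 | overtime, period $(3n+i)^*$ | $W$ | $t_4$ |
| 6 | regular, period $i^*$ | $5W$ | $t_4$ |
| 7 | overtime, periods $i$ and $i^*$, with surcharge at $i^*$ | $W$ each | $t_2$ and $t_3$ |

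There is one exception. For $i=1$ the overtime arcs of steps 3 and 5 have capacity zero. Their places are taken by the fillers of the left and right ladder, which have classes 10 and 12, respectively.

The middle fillers have class 1. One middle period has an overtime arc of class $7n+8$ and capacity $12W$. With $V_1=(6n+4)W$, the demands at $t_1,\dots,t_4$ are

$$V_1-W,\qquad V_1+n,\qquad V_1-n,\qquad V_1-3W.$$

Let $u_1,\dots,u_4$ be the unmet demands. By Lemma 3 the classes are used in increasing order. First the $n$ middle fillers all go to $t_2$, nearest first, since $u_2$ remains the largest. We claim that at the start of epoch $i$, with $V=V_1-6W(i-1)$,

$$(u_1,u_2,u_3,u_4)=(V-W,\ V,\ V-n,\ V-3W),\qquad z=0,\tag{1}$$

and that $X=Y=0$ if $i=1$, while $X=Y=W$ if $i>1$. This holds for $i=1$. We follow one epoch, noting that $V\ge10W$ and $n<W$. No unmet demand will fall below $V-9W>0$, so none limits an augmentation.

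*Steps 1 and 2.* Period $t_2$ is selected. By Lemma 4(a) it receives $5W$ units in one augmentation. Then $t_3$ is selected and receives $5W$ units in the same way.

*Steps 3 and 4.* Now $u_1$ is the largest. It remains so while $t_1$ receives the $W$ units of step 3, since $V-2W>u_4$. If $i=1$ these units come from the left fillers, nearest first. If $i>1$ they cross the left ladder outward. In both cases the left fillers are saturated and $X=0$ afterwards. Period $t_1$ is selected once more and, by Lemma 4(a), receives $5W$ units in one augmentation.

*Steps 5 and 6.* The same happens at $t_4$, since $V-4W>u_2=V-5W$. Now all fillers are saturated, $X=Y=z=0$, and

$$(u_1,u_2,u_3,u_4)=(V-7W,\ V-5W,\ V-5W-n,\ V-9W).$$

*Step 7.* Two arcs compete. Apart from the class cost and the light links, a path to $t_2$ or $t_3$ costs $\varphi(X)$ from the left arc and $H+\varphi(Y)$ from the right arc. Hence the left arc is strictly cheaper if $\lfloor X/(4n)\rfloor\le\lfloor Y/(4n)\rfloor$, and the right arc is strictly cheaper otherwise. Their spare capacities are $W-X$ and $W-Y$.

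The step consists of rounds $k=0,\dots,n-1$. Round $k$ starts with $X=Y=4nk$, $z=0$ and $u_2-u_3=n$. By Lemma 4 it proceeds as follows.

1. Period $t_2$ receives $3n$ units from the left in one augmentation. Now $u_3-u_2=2n$.
2. Period $t_3$ receives $n$ single units from the left. Now $X=4n(k+1)$, $z=n$ and $u_3-u_2=n$.
3. Period $t_3$ receives $3n$ units from the right in one augmentation. Now $u_2-u_3=2n$.
4. Period $t_2$ receives $n$ single units from the right. Now $Y=4n(k+1)$, $z=0$ and $u_2-u_3=n$.

Throughout these rounds $u_2,u_3\ge V-6W-n>u_1>u_4$, so neither $t_1$ nor $t_4$ is selected. After the last round both arcs are saturated, $X=Y=W$, and (1) holds with $V-6W$ in place of $V$. This proves the claim.

After epoch $n$ the remaining demand is $12W-n$, which the last overtime arc supplies. The instance is thus feasible. The run contains $n^2$ rounds of $2n+2$ augmentations each. The cheapest production arc was unique at every augmentation, so every shortest path used was unique. □

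## The out-of-kilter algorithm

We turn $G$ into a circulation network by adding, for each period, a demand arc $(t,0)$ of cost zero with both bounds equal to $d_t$. There are then $m=5T-2$ arcs.

The out-of-kilter algorithm [3, 11] maintains a circulation and node potentials. The *kilter number* of an arc is the least change in its flow that would satisfy its bounds and complementary slackness. An arc with a positive kilter number is selected, and the algorithm then either augments flow or changes the potentials. We use these standard properties.

- Kilter numbers never increase.
- An augmentation sends a positive amount around a simple cycle through the selected arc, until some arc of the cycle reaches one of its bounds.
- While the selected arc is out of kilter, its flow always changes in the same direction.
- At most $m$ potential changes occur between consecutive augmentations or selections. Each one brings the reduced cost of a new arc of the current cut to zero.

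In Fulkerson's version [11] an arc remains selected until it is in kilter.

**Theorem 5.** (a) *From any starting circulation and potentials, and with any choice of arcs and cycles, Fulkerson's version makes at most $2m^2<50T^2$ augmentations. For $T=5n$ there are an instance and an order of selection for which it makes $2n^2$.*

(b) *Suppose the algorithm starts from zero flows and potentials, and selects an arc of largest kilter number after every augmentation. For $T=9n$ it can need more than $2n^3$ augmentations. If ties are ranked, it needs $O(T^3)$.*

**Proof.** All simple cycles that traverse a given arc in a given direction agree on the direction of every other arc they share. This is Duffin's property [7], and here it can be checked directly. By reversing the cycles, it suffices to consider two cases.

If the given arc is traversed from $0$ to $t$, the cycle crosses links away from $t$ and then enters node $0$. If it is traversed from $s$ to $s+1$, the cycle may return at once by the other arc of link $s$. Otherwise it crosses links only to the right, enters node $0$ from a period after $s$, and leaves node $0$ for a period up to $s$.

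Thus, while one arc remains selected, the flow on every arc is monotone and arrives at a bound at most twice. There are at most $2m$ augmentations per selection and at most $m$ selections. This proves the upper bound in (a).

Now start from zero flows and potentials. All arcs except the demand arcs are in kilter, and they stay so. Their residual arcs have nonnegative reduced costs, and their flows can change only at reduced cost zero. The flow on a demand arc cannot be decreased. Each augmenting cycle therefore consists of the selected arc $(t,0)$ and a path in $G$ from $0$ to $t$ of reduced length zero. Such a path is a shortest path, and the largest possible amount is sent along it.

The run is therefore a run of flow augmentation, and the kilter number of $(t,0)$ is $d_t-q_t$. The remaining assertions follow from Theorems 3, 4 and 1. □

**Remark 3.** The zero start in (b) is needed, even if a cycle with the fewest arcs is always used. Let $T=3$, $h_t=b_t=1$, $a_1=1$, $a_2=3$, $R=(2U,2,0)$ and $d=(0,0,2U+1)$, with no overtime capacity and large bounds. Start from zero flow and potentials $(\pi_0,\dots,\pi_3)=(0,2,3,4)$, where the reduced cost of $(i,j)$ is its cost plus $\pi_i-\pi_j$.

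Only $(3,0)$ and the regular arc $(0,1)$ are out of kilter, with kilter numbers $2U+1$ and $2U$. They are selected alternately. The cycles used are $0,2,3,0$ and $0,1,2,0$, and each carries two units. There are at least $2U$ augmentations.

## Cost as a function of volume

Let $F(\theta)$, $0\le\theta\le1$, be the optimal value of (P1) when each demand $d_t$ is replaced by $\theta d_t$. This function is convex and piecewise linear.

**Theorem 6.** *For every instance, $F$ has at most $L(T)+2T=O(T^3)$ breakpoints. For $T=9n$ there is an instance, with four equal positive demands and no overtime, for which it has at least $n^3/2$.*

**Proof.** *Upper bound.* As $\varepsilon\to0$, the function $F$ for the perturbed costs converges to the original one. For small $\varepsilon$ it therefore has a breakpoint near each original breakpoint, and we may assume (N). Then no cycle of $G$ has cost zero. The optimal plan is unique, and hence continuous and piecewise linear in $\theta$. The plan for a larger $\theta$ can be reached by flow augmentation, so no production decreases with $\theta$.

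Let $\theta_0\in(0,1)$ be a breakpoint of $F$. Some arc that is partial just before $\theta_0$ reaches a bound at $\theta_0$. Otherwise the plan could be continued linearly, remaining feasible and in complementary slackness with the same potentials. For at most $2T$ values of $\theta_0$ this happens to a production arc.

At any other breakpoint a link becomes tight inside an interval $C_0$ that is a block just before $\theta_0$. By Lemma 1 and symmetry, we may assume that $C_0$ has no partial production arc to the right of this link. Let $s$ be the rightmost link inside $C_0$ that becomes tight, and let $C$ be the part of $C_0$ to its right. Then $C$ is a closed block at $\theta_0$.

Just before $\theta_0$, the production in $C$ and the level at its right end are constant, while $N_s$ varies. Hence $\sum_{t\in C}d_t>0$, and the pair $(C,q(C))$ determines $\theta_0$. Lemma 2 gives the bound.

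*Lower bound.* Use the two ladders, with all fillers in class 1 and demand $2nW$ at each of $t_1,\dots,t_4$. For $i=1,\dots,n$, define regular arcs as follows.

- Periods $3n+i$ and $(3n+i)^*$ have class $2i$ and capacity $2W$. For $i=1$ the capacities are instead $W-n$ and $W$, respectively.
- Periods $i$ and $i^*$ have class $2i+1$ and capacity $2W$, with a surcharge at $i^*$.

Let $f(v)=F(v/(2nW))$. For integer $v$ we pass from $f(v)$ to $f(v+1)$ in one *move*, which sends single units along shortest paths to $t_1,t_4,t_2,t_3$ in this order.

The classes up to $2i$ have total capacity $4(2i-1)W$. By Lemma 3, at $v=(2i-1)W$ they are saturated and all others are unused. Conservation of flow then gives $X=Y=z=0$.

We claim that the next $W$ moves form, for $k=0,\dots,n-1$, a *left phase* with $Y=4nk\le X<4n(k+1)$, followed by a *right phase* with $4nk\le Y<X=4n(k+1)$. Apart from the class cost and the light links, Lemma 4(b) gives these path costs from the two arcs of class $2i+1$.

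| Destination | From period $i$ | From period $i^*$ |
|---|---|---|
| $t_1$ | $0$ | $H+\varphi(Y)-\varphi(X-1)$ |
| $t_2$ or $t_3$ | $\varphi(X)$ | $H+\varphi(Y)$ |
| $t_4$ | $\varphi(X)-\varphi(Y-1)$ | $H$ |

In both phases $\varphi(Y)\ge\varphi(X-1)$ and $\varphi(X)-\varphi(Y-1)\ge2H$. Thus $t_1$ is always supplied from the left and $t_4$ from the right. Periods $t_2$ and $t_3$ are supplied from the left in a left phase and from the right in a right phase.

A move in a left phase therefore raises $X$ by two and $z$ by one. A move in a right phase raises $Y$ by two and lowers $z$ by one. Each phase lasts $2n$ moves. Over all $W$ moves, each of the two arcs supplies exactly its capacity $2W$. This proves the claim.

During a left phase the links on the path to $t_3$ are crossed only to the right, so their costs do not decrease. In each of the first $n$ moves, one middle link rises from level $-1$ to $0$, and its cost rises strictly. The costs of the other three paths do not decrease, since distances never do. Hence

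$$f(v+1)-f(v)>f(v)-f(v-1)$$

for $n$ integers $v$ in each of the $n^2$ left phases. Each such interval $(v-1,v+1)$ contains a breakpoint of $f$, and no point lies in more than two of these intervals. □

## A numerical example

We illustrate Theorem 4 with $n=2$. Here $T=18$, $W=16$ and $V_1=256$. The demands in periods $2,8,11,17$ are $240,258,254,208$. Table 3 follows the largest demand rule through the first epoch. RT and OT denote regular time and overtime, and each listed amount is one augmentation.

**Table 3.** Summary of computations

| Step | Source | Period served | Amounts | $(u_1,u_2,u_3,u_4)$ afterwards |
|---|---|---|---|---|
| start | RT 9, 10 | 8 | 1, 1 | (240, 256, 254, 208) |
| 1 | RT 7 | 8 | 80 | (240, 176, 254, 208) |
| 2 | RT 12 | 11 | 80 | (240, 176, 174, 208) |
| 3 | RT 3, 4, 5, 6 | 2 | 2, 6, 2, 6 | (224, 176, 174, 208) |
| 4 | RT 1 | 2 | 80 | (144, 176, 174, 208) |
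| 5 | RT 16, 15, 14, 13 | 17 | 2, 6, 2, 6 | (144, 176, 174, 192) |
| 6 | RT 18 | 17 | 80 | (144, 176, 174, 112) |
| 7 | OT 1 | 8 | 6 | (144, 170, 174, 112) |
| | OT 1 | 11 | 1, 1 | (144, 170, 172, 112) |
| | OT 18 | 11 | 6 | (144, 170, 166, 112) |
| | OT 18 | 8 | 1, 1 | (144, 168, 166, 112) |

The second round repeats the last four rows and leaves $(144,160,158,112)$. This is state (1) with $V=160$, and the second epoch begins.

## Concluding remarks

We have answered the question of [9] for flow augmentation and the out-of-kilter algorithm. On the standard network, the former is polynomial under every selection rule if ties are ranked. The latter is polynomial from every start if each arc is kept until it is in kilter. Remarks 2 and 3 show that these conditions cannot simply be dropped.

The linear bounds of [1] and [9] depend on the order in which the periods are treated. Classical rules need quadratically or cubically many augmentations, even when the bounds on inventory and backorders are never reached. These are not lower bounds on the time needed to solve (P1) once. Theorem 6, however, applies to every method that lists the whole curve of cost against volume.

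Finally, the upper bounds do not depend on having exactly two sources per period. With $P$ production arcs in all, Lemma 2 gives $O(PT^2)$ pairs, and the upper bounds of Theorems 1 and 6 become $O(PT^2)$.
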